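# Quantile of Means under State Aggregation: The Exponential Price of Replay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile-of-means algorithm VIBE attains minimax regret in tabular MDPs without bonuses, and its authors ask whether the approach extends to function approximation. We show that VIBE already fails under state aggregation that represents $Q^\star$ exactly, where Q-learning succeeds. On a ten-state MDP its regret is linear, whatever the ensemble size. Making the estimates monotone does not suffice either: if the algorithm replays the most recent $\gamma$-fraction of its data, its regret can remain nearly linear for $e^{\Omega(\gamma H)}$ episodes. This exponent is tight up to a constant. With monotone estimates and random batches we prove a regret bound of $e^{O(\gamma H)}\,\tilde O(\sqrt{H^3MK/\gamma})$ for $M$ aggregate cells. Polynomial regret therefore requires discarding all but an $O(\log H/H)$ fraction of the data.

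## 1 Introduction

Exploration methods in Reinforcement Learning (RL) are usually analyzed in tabular Markov Decision Processes (MDPs) and then used with function approximation. Ensembles seem well suited to this transfer, since they need a regression routine but no confidence intervals.

Cassel and Rosenberg (2026) recently gave an ensemble method with optimal tabular guarantees. Their algorithm, VIBE, splits the data into logarithmically many batches and runs value iteration with a low quantile of the batch estimates. They leave its extension to linear or general function approximation open.

A natural first test is *exact state aggregation*, in which state-action pairs are grouped into cells on which $Q^\star$ is constant. Here VIBE needs no redesign, because each batch estimate is a ridge regression on one-hot cell features. The problem is also tractable: optimistic Q-learning has regret polynomial in the horizon and the number of cells (Dong et al., 2019). We show that VIBE fails this test, and we determine how much of its data a repaired version can keep.

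**Contributions.**

1. **Linear regret at every ensemble size.** VIBE has linear regret on an MDP with ten states, horizon five and a constant number of cells (Theorem 4).
2. **An exponential lower bound for replay.** The standard safeguard is to forbid estimates from becoming more optimistic over time. Even then, replaying a $\gamma$-fraction of the data costs $e^{\Omega(\gamma H)}$ (Theorem 5). A version of the construction also defeats value iteration with Hoeffding bonuses (Appendix B).
3. **A matching upper bound.** With this safeguard and random batches, the cost is at most $e^{O(\gamma H)}$. Taking $\gamma=1/H$ gives a bonus-free algorithm with polynomial regret (Theorem 6).

Both lower bounds exploit the fact that value iteration re-evaluates old transitions with current estimates. In a tabular MDP this is safe: if old transitions lead to an optimistic state, the agent goes there and corrects it. Under aggregation, the old transitions may come from a member of the cell that is no longer visited. Their optimism can then only be diluted. The main difficulty is to make the algorithm cause this change of visits by itself, from a fixed initial state.

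Our examples are not Bellman complete, so they leave the case of linear MDPs untouched. Constants are not optimized.

### 1.1 Related work

**State aggregation.** Our setting is a state-action version of the $Q^\star$-irrelevance abstraction of Li et al. (2006). With fixed sampling weights, aggregated value iteration converges (Tsitsiklis and Van Roy, 1996). The closest negative results that we know are the following. Abel et al. (2018) observe that PAC guarantees need not survive an approximate abstraction. Starre et al. (2023) point out that abstracted samples are dependent. Jia et al. (2024) show that aggregation can inflate concentrability exponentially in offline evaluation. We know of no earlier regret lower bound for optimistic value iteration under exact aggregation.

**Step sizes in Q-learning.** Averaging stale targets uniformly can make Q-learning exponentially slow (Even-Dar and Mansour, 2003). Jin et al. (2018) avoid this by emphasizing the latest $1/H$ fraction of the samples, and Zhang et al. (2020) use only that fraction. Our upper bound follows their error recursion, with monotone estimates as in Azar et al. (2017). Our lower bound shows that the slowdown persists under aggregation even when every target is recomputed in every episode.

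**Other lower bounds.** General linear realizability of $Q^\star$ is hard for every algorithm (Weisz et al., 2021), whereas our instances are efficiently learnable. Janz et al. (2026) show that linear ensemble sampling fails when the ensemble is too small. The failure in Theorem 4 occurs at every size.

## 2 The Quantile of Means Estimator with Dependent Samples

Give each of the nonnegative samples $X_1,\dots,X_n$ a batch label $b_i\in[B]$. The estimate of batch $b$ is
$$\frac{\sum_{i:\,b_i=b}X_i}{|\{i:b_i=b\}|+1}.$$
The Quantile of Means (QoM) estimate is the $u$-th smallest of these $B$ numbers, where $u=\lceil\alpha B\rceil$ throughout. Labels are *round-robin* if they cycle through $[B]$. They are *random* if each is drawn uniformly and independently after its sample is observed.

For i.i.d. samples, Cassel and Rosenberg use an inequality of Feige (2004) to show that QoM is at most the mean with high probability. Samples from one cell share only a conditional mean, and round-robin labels then no longer suffice.

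**Lemma 1 (Round-robin labels).** *Let $n=\lceil16/\alpha^2\rceil$. For every $B$ there are $nB$ samples in $[0,1]$, each with conditional mean $1/2$, whose round-robin QoM is at least $\frac12+\frac1{2(n+1)}$ with probability at least $1/2$.*

*Proof.* Give each batch fair coin flips until its ones outnumber its zeros by two, and the constant $1/2$ afterwards. A batch that reaches this lead has the stated estimate. By the reflection principle, it fails to do so with probability at most $2/\sqrt n\le\alpha/2$. By Markov's inequality, fewer than $\alpha B$ batches fail with probability at least $1/2$. ∎

Random labels restore optimism, even when later samples depend on earlier labels (proof in Appendix A.1).

**Lemma 2 (Random labels).** *There are absolute constants $\alpha_0,C>0$ such that the following holds. Let $(X_i,b_i)_{i\le n}$ be adapted to $(\mathcal F_i)$, with $X_i\ge0$ and $\mathbb E[X_i\mid\mathcal F_{i-1}]=\mu$. Let $b_i$ be uniform and independent of $(\mathcal F_{i-1},X_i)$. If $\alpha\le\alpha_0$ and $B\ge C\log(2n/\delta)$, then the QoM estimate is at most $\mu$ with probability at least $1-\delta$.*

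## 3 Setting and Notations

**MDP and regret.** We consider $K$ episodes of an MDP with horizon $H$, a fixed initial state $s_1$, and losses in $[0,1]$. If the agent plays policy $\pi^k$ in episode $k$, then
$$\mathrm{regret}_K=\sum_{k\le K}\big(V_1^{\pi^k}(s_1)-V^\star_1(s_1)\big).$$

**Aggregation.** The state-action pairs of each step are partitioned into known *cells*. The total number of cells over all steps is $M$.

**Assumption 3 (Exact aggregation).** *For every $h$, the function $Q_h^\star$ is constant on each cell of step $h$.*

**Conventions.** In our examples, a pair has its own cell unless stated otherwise. To *end* means to move to an absorbing state with zero loss. Action sets can be made equal in size by duplicating an action within its cell. The letters $C,C_0,c_0,\dots$ denote positive absolute constants.

## 4 Algorithm and Main Results

**Algorithm 1 (Aggregated VIBE).** The inputs are $B$, $\alpha$, a replay fraction $\gamma\in(0,1]$, a labeling rule, and whether to clip. In episode $k$:

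1. Set $\hat V^k_{H+1}=0$. For $h=H,\dots,1$:
   - The *window* of a cell $c$ of step $h$ with $N$ samples consists of its last $\lceil\gamma N\rceil$ samples. The *target* of a sample $(L,s')$ is $L+\hat V^k_{h+1}(s')$.
   - The *index* $\hat Q^k(c)$ is the QoM of the targets in the window. With clipping, replace it by $\max\{\hat Q^k(c),\hat Q^{k-1}(c)\}$, where $\hat Q^0=0$.
   - Let $\hat V_h^k(s)$ be the smallest index among the actions at $s$.
2. Play greedily, breaking ties arbitrarily. Append each observed sample to its cell with a permanent label.

We call the case of $\gamma=1$, round-robin labels and no clipping *VIBE*. With singleton cells it is the algorithm of Cassel and Rosenberg, who take $\alpha=1/65$.

**Theorem 4 (Linear regret).** *Let $\alpha\le1/2$, $B\ge1$ and $K\ge10^5B/\alpha$. There is an MDP with $H=5$, ten states and an exact aggregation into $O(1/\alpha)$ cells on which VIBE has $\mathrm{regret}_K\ge c_0\alpha K$ with probability at least $1/6$.*

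**Theorem 5 (The price of replay).** *Let $H\ge131$ and $\gamma\in[1/H,1]$. Run Algorithm 1 with any $\alpha$ and $B$, either labeling rule, and with or without clipping. Let $G\ge C_0HB$ be an integer. There is an MDP with deterministic transitions and an exact aggregation, with at most $G^9$ states, actions and cells, on which, with probability at least $0.9$,*
$$\mathrm{regret}_K\ge\frac{K}{50G^8}\qquad\text{for some }K\ge\tfrac15G^8e^{c_0\gamma H}.$$
*The value of $K$ depends only on $G,H,\gamma$, and $\log K=O(H+\log G)$.*

**Theorem 6 (Upper bound).** *Let $\kappa=\log(2MHK/\delta)$. Run Algorithm 1 with clipping, random labels, $\alpha=\alpha_0$ and $B=\lceil C_0\kappa\rceil$. Under Assumption 3, with probability at least $1-\delta$,*
$$\mathrm{regret}_K\le C\,16^{\gamma H}\sqrt{H^3MK\kappa^3/\gamma}.$$

For large $H$ and constant $\delta$, Theorem 5 with $G=H^3$ covers the tuning of Theorem 6. Hence, for $\gamma=\gamma(H)\ge1/H$, this algorithm admits a regret bound $\mathrm{poly}(H,M)K^a$ with some $a<1$ **if and only if $\gamma=O(\log H/H)$**. At $\gamma=1/H$ the bound is $\tilde O(H^2\sqrt{MK})$. This is the rate of Dong et al. (2019), who count cells per step and use bonuses.

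## 5 Rare Losses as a Tool for Scheduling

Both constructions need the agent to use a route for a long time and then abandon it completely. Two devices achieve this. Algorithm 1 is invariant under rescaling the losses, so we use convenient units and rescale at the end.

**Mixer.** The actions at $s_1$ lead to different states, but these states have a single action each, all in one cell. Every initial action therefore sees the same continuation estimate $V$, while the environment remembers which was chosen.

**Fuse.** A fuse is an initial action with loss $g+\Lambda\cdot\mathrm{Bernoulli}(p)$. Call a batch *clean* if its part of the window contains no loss $g+\Lambda$. A batch with $n$ samples has estimate
$$\frac{n}{n+1}(g+V)\ \text{ if it is clean},\qquad\text{at least }\ g+V+\frac{\Lambda-g-V}{n+1}\ \text{ otherwise}.\tag{1}$$
The fuse *blows* at the first sample count $\tau$ at which fewer than $u$ batches are clean. We draw its losses and labels in advance, so $\tau$ does not depend on the agent.

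**Lemma 7 (Fuse).** *Suppose that the window of a cell with $n$ samples meets every batch with probability at least $1/2$. Then there is a $p$ such that $\Pr(\tau>n)=1/2$ and $\Pr(\tau>tn)\le2^{-t}$ for all integers $t\ge1$.*

*Proof.* The probability $\Pr(\tau>n)$ is continuous in $p$. It equals $1$ at $p=0$ and is at most $1/2$ at $p=1$, which gives the first claim.

Split the samples into blocks of length $n$ and treat each block as a new fuse. The blocks blow independently with probability $1/2$, since a cyclic shift of the labels has no effect. A block's window is contained in the true window. So if any block blows, the true fuse has blown. ∎

## 6 Regret Analysis

### 6.1 Proof of Theorem 4 (Linear Regret)

Let $T=\lfloor\alpha K/24000\rfloor\ge4B$, $\varepsilon=B/(120T)$ and $R=\lceil1601/\alpha\rceil$. Take $p$ from Lemma 7 with $n=T$. The MDP is as follows.

| Step | State | Action | Loss | Next state | Shared cell |
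|---|---|---|---|---|---|
| 1 | $s_1$ | fuse | $1+6\,\mathrm{Bernoulli}(p)$ | $y_1$ | |
| 1 | $s_1$ | plain | $1$ | $y_2$ | |
| 2 | $y_1$ | | $0$ | $x_3$ w.p. $\varepsilon$, else $x_1$ | mixer |
| 2 | $y_2$ | | $1-\varepsilon$ | $x_3$ w.p. $\varepsilon$, else $x_2$ | mixer |
| 3 | $x_1$ | | $0$ | $z_1$ | $c$ |
| 3 | $x_2$ | bad | $2$ | end | $c$ |
| 3 | $x_2$ | good | $1$ | end | |
| 3 | $x_3$ | | $0$ | $z_2$ | |
| 4 | $z_1$ | pay | $2$ | end | |
| 4 | $z_1$ | decoy | $4$ | end | $d$ |
| 4 | $z_2$ | | $0$ | $f$ | $d$ |
| 5 | $f$ | $R$ actions | $4$ | end | |

The aggregation is exact: $Q^\star$ equals $2+2\varepsilon$ on the mixer, $2$ on $c$, and $4$ on $d$.

Call a visit to $x_3$ a *detour*. Detours are independent with probability $\varepsilon$ per episode, and $\varepsilon K\in[200B/\alpha,400B/\alpha]$. Consider the event that:

- $T<\tau\le2T$;
- the first $6T$ episodes contain at most $B$ detours;
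- the first $\lceil K/2\rceil$ episodes contain at least $48B/\alpha$ detours, and all $K$ episodes contain at most $800B/\alpha$.

By Lemma 7, Markov's inequality and Chernoff's bound, its probability is at least $\frac14-\frac1{20}-\frac1{100}>\frac16$. We work on this event. Some action at $f$ is played fewer than $B/2$ times, so at least $u$ of its batches stay empty. Thus $\hat V(f)=0$ throughout.

**The first route is used and then abandoned.** The mixer's index satisfies $V<5$. Let $N_1,N_2$ count the plays of *fuse* and *plain*. Before the fuse blows, (1) shows that *plain* is chosen only if $\lfloor N_2/B\rfloor\le\lfloor N_1/B\rfloor+1$. Hence $N_2\le N_1+2B$, and the fuse blows within $6T$ episodes. Afterwards its index exceeds $1+V$, so it is never played again. By then $c$ holds at least $T-B\ge T/2$ samples leading to $z_1$.

**The abandoned state becomes optimistic.** The decoy is played only if the index of $d$ is below $2$. A batch of $d$ with $a$ decoy samples and $a'$ detour samples has estimate $4a/(a+a'+1)$, which is below $2$ only if $a\le a'$.

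Suppose that the smallest batch of $d$ has size $n$ when the decoy is played. Then at least $\alpha B$ batches each hold at least $n/2$ detours. At most $B$ detours have occurred, so $n\le2/\alpha$. Consequently no batch ever holds more than $3/\alpha$ decoy samples. After episode $\lceil K/2\rceil$, every batch of $d$ has denominator at least $48/\alpha$, and so $\hat V(z_1)\le1/4$.

**The agent pays to dilute the old samples.** Let $N$ be the number of plays of *bad* so far. More than half of the batches of $c$ contain at most $2N/B$ of these samples, and every batch has denominator at least $T/(2B)$. After episode $\lceil K/2\rceil$, therefore,
$$\hat Q(c)\le\frac14+\frac{8N}{T}.$$
This is below $1/2$ while $N<T/32$. The index of *good* is at least $1/2$ once it has been played $B$ times. The second half of the run visits $x_2$ at least $T$ times, so $N$ reaches $T/32$.

Each episode that plays *bad* has regret at least $1-\varepsilon\ge1/2$. Dividing all losses by $7$ concludes the proof. ∎

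### 6.2 Proof of Theorem 5 (The Price of Replay)

Clipping prevents an abandoned state from becoming more optimistic. We instead make abandoned states keep the optimism they already have, and compound the effect over the horizon. Set
$$J=\Big\lfloor\frac{H-3}{128}\Big\rfloor,\qquad m=128J,\qquad\rho=\frac1{16},\qquad\lambda=1+\frac\gamma{100},\qquad T=G^8.$$
For $0\le j\le J$, let $T_j=T\lambda^j$ and $\ell_j=T_j-T_{j-1}$, with $T_{-1}=0$. Let $K=\lfloor T_J/4\rfloor$, which satisfies the stated bounds. Define the levels
$$v_{r,j}=\tfrac12+\tfrac12\Pr\big(\mathrm{Bin}(r,\rho)<j\big).$$
They are nondecreasing in $j$, and for $r,j\ge1$,
$$v_{r,j}=\rho\,v_{r-1,j-1}+(1-\rho)\,v_{r-1,j}.\tag{2}$$
Since $m\rho=8J$, Chebyshev's inequality gives $v_{m,J}<5/8$.

**The ladder.** There is a state $x_{r,j}$ for each *rung* $r\in\{0,\dots,m\}$ and *lane* $j\in\{0,\dots,J\}$. Rung $r$ lies at step $m-r+3$.

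- At rung $r\ge1$, a *shared* action has loss $0$ and leads to $x_{r-1,j}$. Its cell $c_r$ is common to all lanes.
- At rung $0$, there are $10T$ shared actions, which end with loss $1$. Each has one cell, common to all lanes.
- At rung $r<m$, an *exit* ends with loss $2v_{r,j}$. Each exit has its own cell.
- At rung $m$, a *good* action ends with loss $3/4$. Its cell is common to all lanes.

**The entrance.** For each lane $j$, the state $s_1$ has $G$ fuses with $g=g_j=1-\lambda^{-j}$ and $\Lambda=10T$. Their parameter $p$ comes from Lemma 7 with $n=n_j=\lceil\ell_j/G\rceil$. The lemma applies because $\gamma n_j\ge G^2$. These fuses lead through a zero-loss mixer to $x_{m,j}$.

Every exit costs at least $1$. Hence $Q^\star=1$ on all shared actions, and $Q^\star=3/4$ on the good action and the mixer. The aggregation is exact, and the size bounds are immediate.

Let $\sigma_j$ be the sum of $\tau$ over the fuses of lane $j$. The good event $\mathcal E$ requires that:

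- **(E1)** $\ell_j/4\le\sigma_j\le8\ell_j$ for every $j$;
- **(E2)** among the first $K$ labels of any cell, every run of $n\ge G^2$ consecutive labels contains each batch between $n/(2B)$ and $2n/B$ times.

Let $j(k)$ be the first lane that has an unblown fuse at episode $k$. On $\mathcal E$ it exists for all $k\le K$, because $K\le\sum_j\sigma_j$. It is nondecreasing in $k$. Let $I_r^k$ be the smallest index of a shared action at rung $r$.

**Lemma 8 (Good event).** $\Pr(\mathcal E)\ge0.9$.

**Lemma 9 (Schedule).** *On $\mathcal E$, no blown fuse is played. For every $j$, at most $G^5\lambda^j$ episodes with $j(k)\le j$ enter a lane beyond $j$, and at most $9\ell_j$ episodes have $j(k)=j$.*

**Lemma 10 (Ladder).** *On $\mathcal E$, for every $k\le K$:*

1. *the exit at each $x_{r,i}$ has index $0$ or $v_{r,i}$;*
2. *$I_r^k<v_{r,j(k)}$ for every $r$;*
3. *at most $G^5$ of the first $k$ episodes use an exit or the good action.*

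By Lemma 10, at least $K-G^5$ episodes have regret at least $1/4$. After dividing the losses by $11T$, the regret is at least $(K-G^5)/(44T)\ge K/(50G^8)$. This proves Theorem 5.

*Proof of Lemma 8.* By Lemma 7, each $\tau/n_j$ has mean at most $2$ and second moment at most $6$, and it exceeds $1$ with probability $1/2$. By Chebyshev's inequality, $\sigma_j\in[Gn_j/4,4Gn_j]$ except with probability $6/G$. So (E1) fails with probability at most $6(J+1)/G$.

Condition (E2) always holds for round-robin labels. For random labels, Chernoff's bound limits its failure probability to $2MBK^2e^{-G^2/(8B)}$. Both probabilities are below $0.05$ when $C_0$ is large. ∎

*Proof of Lemma 9.* The mixer's index $V$ is at most $1$. By (1), an unblown fuse of lane $j$ has index at most $g_j+V$. This remains true with clipping, since $V$ is then nondecreasing.

When a fuse of lane $j$ blows, it has at most $8T\lambda^j$ samples. Until it is played again, its index is therefore at least
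$$g_j+V+\frac{10T-2}{8T\lambda^j+1}\ge1+V.$$
This exceeds the index of every unblown fuse, so it is not played again.

Now suppose that $j(k)\le j$ and that a fuse in a lane beyond $j$ has a window of size at least $G^2\lambda^j$. By (E2), each of its batches has at least $202\lambda^j/\gamma$ samples. Its index thus exceeds
$$g_{j+1}+V-\frac{\gamma\lambda^{-j}}{101}\ge g_j+V,$$
and it is not chosen. Each such fuse is therefore played at most $G^3\lambda^j$ times while $j(k)\le j$. There are at most $G^2$ fuses, which gives the second claim. The third follows from $\sigma_j+G^5\lambda^j\le9\ell_j$. ∎

*Proof of Lemma 10.* We use induction on $k$.

*Claim 1.* An exit's index changes only after it is played. Suppose that the exit at $x_{r,i}$ is played in episode $k-1$. Then $i\ge j(k-1)$ by Lemma 9, and its index is at most $I_r^{k-1}<v_{r,i}$. So its index is $0$, and at least $u$ of its batches are empty.

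After the update, either at least $u$ batches are still empty, or exactly $u-1$ are empty and some batch holds one sample. The new index is $0$ in the first case and $v_{r,i}$ in the second.

*Claim 2.* Write $j=j(k)$. If $j=0$, then $k\le9T$, so some shared action at rung $0$ is untried. Hence $I_r^k=0$ for every $r$.

Let $j\ge1$. We first show that, in every batch of every $c_r$, at least a $\rho$-fraction of the samples come from lanes before $j$. By (E1) and Claim 3 for $k-1$, the cell has at least $T_{j-1}/4-G^5\ge T_{j-1}/5$ samples. Its window thus has size $w\ge\gamma T_{j-1}/5$.

By Lemma 9, at most $9\ell_j\le w/2$ of these samples were collected while $j(\cdot)=j$. So the window begins with a run of at least $w/2$ samples collected while $j(\cdot)<j$. By (E2), each batch holds at least $w/(4B)$ samples of this run, and at most $2w/B$ samples in total. At most $G^5\lambda^{j-1}\le w/(8B)$ samples of the run come from lanes $j$ or beyond. The required fraction is therefore at least $1/16$.

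We now induct on $r$, starting from $I_0^k<1=v_{0,j}$. Every target of $c_r$ is at most $I_{r-1}^k<v_{r-1,j}$. A target from a lane $i<j$ is also at most $v_{r-1,i}\le v_{r-1,j-1}$, by Claim 1. By (2), every batch has average target at most $v_{r,j}$. The extra $1$ in the denominator makes its estimate strictly smaller. Clipping preserves the bound because $v_{r,j(k)}$ is nondecreasing in $k$.

*Claim 3.* An exit is played only when one of its batches is empty. The good action is played only when its index is below $v_{m,J}<5/8$, which requires a batch with fewer than five samples. In both cases, (E2) implies that the window has fewer than $G^2$ samples. Each of these at most $H^2$ cells is thus played at most $HG^2+1$ times, for a total below $G^5$. ∎

### 6.3 Proof of Theorem 6 (Upper Bound)

Fix a cell $c$ of step $h$, and write $\mu=Q^\star(c)$. Let its $i$-th sample $(L_i,s_i')$ be collected in episode $k_i$, and set
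$$X_i=L_i+V^\star_{h+1}(s'_i),\qquad U_i=L_i+\hat V_{h+1}^{k_i}(s'_i).$$
Both lie in $[0,H]$ and are determined before the label $b_i$ is drawn. After the last visit, extend the sequences by $X_i=U_i=\mu$ with fresh labels. By Assumption 3, each $X_i$ has conditional mean $\mu$.

**Good event.** There are at most $MK$ nonempty windows, each a fixed range of sample numbers. Let $w$ denote the size of a window, and let bars denote averages over it. With probability at least $1-\delta/2$, every window satisfies:

- the QoM of the $X_i$ is at most $\mu$, by Lemma 2;
- $\bar X\ge\mu-CH\sqrt{\kappa/w}$, by Azuma's inequality;
- every batch estimate of the $U_i$ is at least $\bar U-CH\sqrt{B\kappa/w}$.

The last claim is trivial for $w<B\kappa$. Otherwise, apply Freedman's inequality to $(\mathbf 1\{b_i=b\}-1/B)U_i$ and to $\mathbf 1\{b_i=b\}-1/B$. For some $\eta=O(\sqrt{B\kappa/w})$, the numerator of the estimate is at least $(w/B)(\bar U-H\eta)$ and its denominator is at most $(w/B)(1+\eta)$.

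**Optimism.** QoM is monotone in the targets. Induction on $k$, and backwards on $h$, gives $\hat Q^k\le Q^\star$ and $\hat V^k\le V^\star$.

**Bias.** Define the nonnegative quantities
$$\Delta_h^k=Q_h^\star(s_h^k,a_h^k)-V_h^\star(s_h^k),\qquad W_h^k=V_h^\star(s_h^k)-\hat V_h^k(s_h^k).$$
Their sum equals $Q^\star(c)-\hat Q^k(c)$ for the cell $c$ played at step $h$. By clipping, the current target of sample $i$ is at least $U_i=X_i-W_{h+1}^{k_i}$. The good event therefore gives
$$\Delta_h^k+W_h^k\le\frac{CH\kappa}{\sqrt{\max\{1,w\}}}+\frac1w\sum_{i\in\text{window}}W_{h+1}^{k_i},\tag{3}$$
where an empty average is zero. Below, norms are taken over $k$.

Suppose first that $\gamma\le1/2$. Sample $i$ is in the window exactly when the cell's count $N$ satisfies $i\le N<i/(1-\gamma)$. Its total weight in (3) is thus at most $\frac1{1-\gamma}+\frac1{\lceil\gamma i\rceil}$. The second part contributes at most $H/\sqrt{\gamma i}$. Writing $N_c$ for the final count of cell $c$, we obtain
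$$\|\Delta_h\|_1+\|W_h\|_1\le CH\kappa\sum_{c\text{ of step }h}\sqrt{N_c/\gamma}+\frac{\|W_{h+1}\|_1}{1-\gamma}.$$
Multiply by $(1-\gamma)^{-(h-1)}\le4^{\gamma H}$ and sum over $h$. The $W$ terms telescope, and the Cauchy–Schwarz inequality gives
$$\sum_h\|\Delta_h\|_1\le C4^{\gamma H}H\kappa\sqrt{MHK/\gamma}.$$

If $\gamma>1/2$, the window average is at most twice the average over all the cell's samples. Applying Hardy's inequality within each cell to (3) gives
$$\|\Delta_h+W_h\|_2\le CH\sqrt{M\kappa^3}+4\|W_{h+1}\|_2.$$
Hence $\sum_h\|\Delta_h\|_1\le C4^HH\sqrt{MK\kappa^3}$, and $4^H\le16^{\gamma H}$.

Finally, the regret of episode $k$ is the conditional expectation of $\sum_h\Delta_h^k\in[0,H^2]$. Azuma's inequality adds $O(H^2\sqrt{K\kappa})$, which is absorbed because $M\ge H$. ∎

## A Additional Proofs

### A.1 Proof of Lemma 2 (Random Labels)

The case $\mu=0$ is trivial. Otherwise let $Y_i=X_i/\mu-1\ge-1$, and let $S_{b,i}$ be the sum of those $Y_1,\dots,Y_i$ with label $b$. Batch $b$ has estimate at most $\mu$ exactly when $S_{b,n}\le1$.

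Write $\psi(y)=\min\{y^2,|y|\}$ and $\iota=\log(2n/\delta)$. For $\theta\in\{2^{-l}:0\le l\le\lceil\log_2n\rceil\}$, put
$$\nu_i(\theta)=\mathbb E[\psi(\theta Y_i)\mid\mathcal F_{i-1}]\le2\theta,\qquad\nu(\theta)=\sum_{i\le n}\nu_i(\theta).$$

**Two potentials.** Let $\phi_1(x)=x^2/(1+x^2)$. Let $\phi_2$ be a smooth nonincreasing function that equals $e^{-x}$ on $[-2,\infty)$ and is constant on $(-\infty,-3]$. Write $D_\phi(x,y)=\phi(x+y)-\phi(x)-\phi'(x)y$. For some $C_1\ge1$, both functions satisfy
$$0\le\phi\le C_1,\qquad|\phi(x+y)-\phi(x)|\le C_1\min\{1,|y|\},\qquad|D_\phi(x,y)|\le C_1\psi(y).$$
Moreover, for $|x|\le1$ and $y\ge-1$,
$$D_{\phi_2}(x,y)=e^{-x}(e^{-y}-1+y)\ge\psi(y)/8.\tag{4}$$

Consider the potential $\Phi_i=\sum_b\phi(\theta S_{b,i})$. Its increments are bounded by $C_1$ and have conditional second moment at most $C_1^2\nu_i(\theta)$. Since the label is uniform and $Y_i$ is centered, its drift at time $i$ is
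$$\frac1B\sum_b\mathbb E\big[D_\phi(\theta S_{b,i-1},\theta Y_i)\mid\mathcal F_{i-1}\big].$$
Apply Freedman's inequality with a union bound over $i$, $\theta$ and both functions. With probability at least $1-\delta$, each $\Phi_i-\Phi_0$ is within $\nu(\theta)/20+C_2\iota$ of its accumulated drift. We work on this event.

**Choosing the scale.** Fix a constant $t>0$ so small that $\epsilon=(2C_1+3)t$ satisfies $(1-\epsilon)/8-C_1\epsilon\ge1/10$. Take $C$ large enough that $tB\ge\max\{2,400C_2\iota\}$. Let $\theta$ be the largest scale with $\nu(\theta)\le tB$. It exists because the smallest scale has $\nu\le2$.

The potential for $\phi_1$ never exceeds $(C_1+1)tB+C_2\iota$. Since $\phi_1(x)>1/2$ for $|x|>1$, at every time at most $\epsilon B$ batches have $|\theta S_{b,i}|>1$. If $\theta=1$, this proves the lemma, as $\epsilon\le1/5$.

If $\theta<1$, then $\psi(2y)\le4\psi(y)$ gives $\nu(\theta)\ge tB/4$. By (4) and the choice of $\epsilon$, the potential for $\phi_2$ has drift at least $\nu_i(\theta)/10$ at every time. Therefore
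$$\sum_b\phi_2(\theta S_{b,n})\ge B+\frac{\nu(\theta)}{20}-C_2\iota\ge B+\frac{tB}{100}.$$
A batch with $S_{b,n}\ge0$ contributes at most $1$, and any batch contributes at most $C_1$. Hence at least $tB/(100C_1)$ batches have $S_{b,n}<0$. Taking $\alpha_0=t/(100C_1)$ concludes the proof. ∎

### A.2 Existing Results

**Freedman's inequality** (Beygelzimer et al., 2011, Theorem 1). Let $Z_1,\dots,Z_n\le R$ be martingale differences, and fix $\eta\in(0,1/R]$. With probability at least $1-\delta$,
$$\sum_iZ_i\le\eta\sum_i\mathbb E[Z_i^2\mid\mathcal F_{i-1}]+\eta^{-1}\log(1/\delta).$$

**Hardy's inequality.** For nonnegative $a_1,a_2,\dots$,
$$\sum_N\Big(\frac1N\sum_{i\le N}a_i\Big)^2\le4\sum_ia_i^2.$$

## B Extension to Bonus-Based Value Iteration

The ladder does not depend on QoM. Consider value iteration with full replay and the Hoeffding index
$$\max\{0,\ \text{average target}-\beta/\sqrt N\},\qquad\beta\ge1,$$
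where an unvisited cell has index $0$. With clipping, this is the aggregated form of the Hoeffding version of UCBVI (Azar et al., 2017). Our fuses are specific to QoM, so here we prescribe the initial states in advance, as that paper's protocol allows.

**Proposition 11.** *Let $H\ge131$ and $J=\lfloor(H-3)/128\rfloor$. There is a deterministic MDP with an exact aggregation into $O(H^2\beta^2)$ cells, and a fixed sequence of initial states, on which this algorithm has $\mathrm{regret}_K\ge K/24$ for some $K\ge2^J$. This holds with or without clipping.*

*Proof.* Work with losses in $[0,3]$ and bonus constant $\beta'=3\beta$, and let $n_0=\lfloor\beta'^2\rfloor$. Use the ladder of Section 6.2, with exit losses $v_{r,j}+\beta'/\sqrt{n_0}\in[1,3]$. Let
$$T=2\big(m(J+1)n_0+\lceil64\beta'^2\rceil\big),$$
and give rung $0$ a total of $T+1$ shared actions. For $j=0,\dots,J$ in turn, start $2^jT$ episodes at $x_{m,j}$.

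We repeat the induction of Lemma 10, with $j(k)$ the current lane. An exit's index is below $v_{r,j}$ until its $n_0$-th play and then equals $v_{r,j}$. By Claim 2, it is not played again. The good action reaches index $5/8$ after $\lceil64\beta'^2\rceil$ plays. So at most $T/2$ episodes use an exit or the good action.

During lane $0$, some shared action at rung $0$ is untried, and $I_r^k=0$ for all $r$. During lane $j\ge1$, the fraction of samples in $c_r$ that come from earlier lanes is at least
$$\frac{2^j-3/2}{2^{j+1}-1}\ge\frac16\ge\rho.$$
Claim 2 then follows from (2) as before, with the bonus providing the strict inequality.

Thus at least half of the $K=(2^{J+1}-1)T$ episodes have regret at least $1/4$. Dividing the losses by $3$ concludes the proof. ∎
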